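# The Sublinear Price of Strategic Manipulation in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which each of $K$ arms can add a total of at most $B$ to its own rewards, and does so in order to be pulled more often. Feng, Parkes and Xu showed that the classical algorithms lose $\Theta(B)$ in this model, and that UCB does so even at equilibrium. We show that this linear loss is avoidable when arms are uncertain about their rivals' means, and we find the optimal rates for fixed $K$. If arms initially know only their budgets, a small change to UCB has Bayesian regret $O((1+B^2/T)\ln^2T)$ in dominant strategies, where $T$ is the horizon. Every algorithm loses $\Omega(B^2/T)$ in every equilibrium. If arms also know their own means, the optimal cost of manipulation is $B\,(B/T)^{\min\{1,\,2/(K-1)\}}$, up to an additive $O(\ln^2T)$ and a constant factor (logarithmic for $K=3$). The algorithm that attains this rate also works with bounded rewards, and its regret on each fixed instance is logarithmic for all $B=o(T)$.

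## 1. Introduction

Online platforms use bandit algorithms to decide which restaurant, product or worker to show next. The parties being ranked can improve their feedback for a while by spending on discounts or promotions. Feng, Parkes and Xu (2020) model this as a game between a *principal*, who runs the algorithm, and *arms*, each of which has a budget for inflating its rewards and wants as many pulls as possible.

They prove that UCB, $\varepsilon$-Greedy and Thompson Sampling have regret $O(\sum_i(B_i+\ln T/\Delta_i))$, where $B_i$ is the budget of arm $i$ and $\Delta_i$ is its gap. The term linear in the budgets is tight for all three algorithms, and for UCB it is incurred at a dominant-strategy equilibrium. Dong et al. (2022) conjectured that no algorithm has regret sublinear in the budget. There is a simple reason to expect this: a bad arm can imitate a good one for about $B_i/\Delta_i$ pulls, and no statistical test can tell.

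This argument shows what an arm is able to do. Whether the arm wants to do it depends on the algorithm, which leads to our question.

> *If the algorithm is designed with the arms' incentives in mind, how much regret must manipulation cause?*

For an example, consider a new restaurant with $B$ to spend, which does not know how it compares with its competitors. An advantage of $h$ in the platform's index changes the winner with probability about $h$, so it is worth about $Th$ recommendations to the restaurant. When the winner does change, the two candidates are within $h$ of each other, so the platform loses only about $Th^2$. An advantage of roughly $B/T$ therefore matches what manipulation would earn, and it costs the platform only $B^2/T$.

### 1.1 Our Results and Implications

**Results.** We draw the means from independent priors whose densities are bounded above and below, and we let budgets be private. The optimal equilibrium regret depends on what an arm knows before its first pull. The table omits an additive $O(\ln^2T)$, which is the order of Bayesian regret with honest arms (Lai, 1987).

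| An arm initially knows | Cost of manipulation | Bounds agree within | Section |
|---|---|---|---|
| its budget | $B^2/T$ | a factor $O(\ln^2T)$ | 3 |
| its budget and its mean | $B\,(B/T)^{\min\{1,\,2/(K-1)\}}$ | a constant factor, or $O(\ln(T/B))$ if $K=3$ | 4 |
| all means ($K=2$) | $B$ | a constant factor | 5 |

The lower bounds apply to all algorithms and all equilibria.

Our first algorithm, *Buyout-UCB*, gives each arm a small permanent advantage for spending its budget on a reward that is excluded from its empirical mean. It needs no knowledge of the budgets. Its equilibrium is unique even if the arms observe everything after their first pull.

Our second algorithm, *Audit-UCB*, compares an arm's early rewards with its later ones and charges a small penalty for the discrepancy. Its guarantee requires only that each arm approximately best-respond to some belief about the strategies of the others. That belief may be wrong.

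**Implications.** Budgets of order $\sqrt T$ cost UCB order $\sqrt T$, whereas Buyout-UCB has regret $O(\ln^2T)$. Over the whole range $B=o(T)$, where earlier results give only $o(T)$ regret, Audit-UCB has logarithmic regret on each fixed instance.

Thus the conjectured linear dependence fails for rational arms that are uncertain about their rivals. It does hold for fully informed arms. Even there, a lottery confines the loss to an event of probability $O(B\ln T/T)$.

### 1.2 Additional Related Work

The model, the lump-sum strategy and the coupling of rewards by pull count are due to Feng et al. (2020). Dong et al. (2022) extend the model to combinatorial bandits, again with regret linear in the budget. Guarantees against adversarial corruption also grow at least linearly in the budget (Lykouris et al., 2018; Gupta et al., 2019; Wang et al., 2024).

Several papers design mechanisms for arms that keep part of the reward or exert costly effort (Braverman et al., 2019; Esmaeili et al., 2025; Ben Yahmed et al., 2025). Reading a first pull as a bid and paying in additional pulls are ideas from this literature. Kleine Buening et al. (2024) eliminate arms whose reports conflict with their rewards. Our payments and penalties matter only in near-ties, which is what makes them cheap for the principal.

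In static mechanism design, the closest ideas are money burning (Hartline and Roughgarden, 2008), limited penalties after verification (Mylovanov and Zapechelnyuk, 2017), and randomizing an allocation to deter falsification (Perez-Richet and Skreta, 2023). Our use of running minima to make indices monotone follows Weber (1992).

## 2. The Model: Strategic Arms with Private Information

There are $K\ge2$ arms and $T$ rounds. Arm $i$ has a *type* $(\mu_i,B_i)$, consisting of a mean $\mu_i\in[0,1]$ and a budget $B_i\in[0,B]$, where $B\geq1$. The mean has a density on $[0,1]$ with values in $[\rho_-,\rho_+]$, where $\rho_->0$.

The true reward on the $n$-th pull of arm $i$ is $\mu_i+\xi_{i,n}$. Given the type, the noise terms are i.i.d., centered and $\sigma$-sub-Gaussian. Types, noise and private coins are independent across arms. The principal observes
$$y_{i,n}=\mu_i+\xi_{i,n}+\alpha_{i,n},\qquad \alpha_{i,n}\ge0,\qquad \sum_n\alpha_{i,n}\le B_i .$$

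The principal knows $K,T,\sigma,\rho_\pm$ and commits to an algorithm. Arm $i$ maximizes $\mathbb E[n_i]$, where $n_i$ is its total number of pulls. Let $i^*$ be the best arm, $\Delta_i=\mu_{i^*}-\mu_i$, and $V_i=\max_{j\ne i}\mu_j$. The regret is $R(T)=\sum_i\Delta_in_i$. Expectations include the draw of the types unless we say that the types are fixed.

A strategy is *blind* if it uses only the arm's initial information, its private coins and its own rewards. In particular, it does not use calendar time. This is the class used in the equilibrium analysis of Feng et al. (2020), and the name is from Esmaeili et al. (2025). Strategies are blind unless stated otherwise. We consider three kinds of arms.

- An **uninformed** arm initially knows only $B_i$, and it chooses each manipulation before seeing the current reward. In this case we assume that $\mu_i$, $B_i$ and the noise are independent.
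- A **self-informed** arm knows $(\mu_i,B_i)$ and may see the current reward before manipulating it. Its budget and its noise distribution may depend on $\mu_i$.
- A **fully informed** arm knows all the means.

The *Lump Sum Investing* strategy ($\mathtt{LSI}$) spends the entire budget on the first pull.

We write $w(m)=3\sigma\sqrt{\ln T/m}$. The constants $c,C>0$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $K,\sigma,\rho_\pm$. We assume throughout that $T$ exceeds such a constant.

### 2.1 Solution Concepts

An *equilibrium* is a profile of strategies in which no arm can increase its expected number of pulls by deviating. A strategy is *rational* if it is within one expected pull of the best achievable against some profile of blind strategies of the other arms. Rational strategies always exist, and every equilibrium in blind strategies consists of them.

The lower bounds in Sections 3 and 4 use the *standard prior*: means are uniform on $[0,1]$, budgets are uniform on $\{0,B\}$, noise is $\mathcal N(0,1)$, and all of these are independent. With constant probability under this prior, the best arm has no budget, the second-best has budget $B$, and their gap is at least a constant. Theorem 3.4 of Feng et al. (2020) therefore gives UCB an equilibrium regret of $\Omega(B)-O(\ln T)$ when $B=o(T)$.

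## 3. Manipulation Budgets Can Be Bought Out

This section treats uninformed arms. We bound the regret under arbitrary strategies, identify the equilibrium, and show that the resulting rate is optimal. The proofs are in Appendix B.

### 3.1 Regret Upper Bound for Buyout-UCB Principal

Buyout-UCB has a parameter $\lambda\ge0$. It first pulls each arm once, and we give this *opening pull* the number $0$. In each of the remaining $N=T-K$ rounds, it pulls an arm whose next index is largest. The index of arm $i$ for its $n$-th pull is $p_i(1)=\infty$ and
$$p_i(n)=\min_{1\le m<n}\Big\{\frac1m\sum_{l=1}^m y_{i,l}+2w(m)\Big\}+\frac{\lambda\,y_{i,0}}{T}\qquad(n\ge2).$$
Let $d_i=B_i-\alpha_{i,0}$ be the budget that arm $i$ holds back at its opening pull.

**Theorem 3.1.** *Fix the types and let $h_i=\lambda(B_i+2w(1))/T$. For any strategies, blind or not,*
$$\mathbb E[R(T)]\le 1+\sum_{i:\Delta_i>0}\Big(\min\Big\{T\Delta_i,\frac{729\sigma^2\ln T}{\Delta_i}\Big\}+2+3\,\mathbb E[d_i]+T\Delta_i\,\mathbb I\{\Delta_i\le3h_i\}\Big).$$

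Budget that is held back costs the principal linearly. Budget that is spent at the opening matters only when the gap is very small. For $\lambda=O(\ln T)$, the bound is within logarithmic factors of the worst-case guarantee of UCB, however the arms behave.

### 3.2 Regret at Equilibrium

**Theorem 3.2.** *Let the arms be uninformed, $\lambda=400K(\rho_+/\rho_-)\ln T$, and $B\le cT/\ln T$.*

*(a) $\mathtt{LSI}$ is strictly dominant. Against any blind strategies of the other arms, any strategy of arm $i$ earns at least $\mathbb E[d_i]$ fewer expected pulls than $\mathtt{LSI}$.*

*(b) Suppose that all manipulations after the opening pulls may depend on all types and on the entire history of all arms. The unique equilibrium is still for every arm to play $\mathtt{LSI}$ almost surely.*

*Proof sketch.* Holding back $d$ lets an arm raise its $n$-th index by $O(d/n)$, which earns $O(d\ln T)$ pulls in total. It also lowers every index by $\lambda d/T$, which loses $\Omega(\lambda d)$ pulls. In (b), rivals could threaten to punish an arm that plays $\mathtt{LSI}$. A punishment uses held-back budget, however, and summing the equilibrium conditions shows that no such threats can be sustained. ∎

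**Corollary 3.3.** *In this equilibrium, $\mathbb E[R(T)]=O\big((1+B^2/T)\ln^2T\big)$. For fixed means with a unique best arm and $B=o(T/\ln T)$, the regret is $O(\sum_{i\ne i^*}\ln T/\Delta_i)$ for all large $T$.*

### 3.3 Tightness of the Regret Bound

**Theorem 3.4.** *Consider the standard prior with $B\le0.03\,T$ and with uninformed or self-informed arms. For every algorithm and every equilibrium, $\mathbb E[R(T)]\ge cB^2/T$.*

An arm with budget $B$ can pretend to be $B/T$ better for the whole horizon. At equilibrium, this forces the principal to misallocate $\Omega(B)$ pulls in expectation. Even if they are all placed in the closest contests, these pulls cost $\Omega(B/T)$ each on average.

## 4. Deterring Arms That Know Their Own Means

Buyout-UCB has two limitations. It needs lump sums, which are impossible with bounded rewards. Also, an arm that knows its mean is low places little value on a small advantage. We now address both, assuming that the principal knows the upper bound $B$. The proofs are in Appendix C.

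### 4.1 Regret Upper Bound for Audit-UCB Principal

**The scale.** Let $\lambda\ge1$ be a sufficiently large constant, and set
$$a=\frac{16B}{T},\qquad \delta=200K\,(a+w(T)),\qquad \theta=\delta+(K\lambda a)^{1/(K-1)}.$$
For $x\ge0$ define
$$\eta(x)=\delta+\frac{\theta^{K-1}}{K(x+\theta)^{K-2}},\qquad \kappa(x)=(x+\theta)^{K-2}\eta(x),\qquad \Psi(x)=\int_0^x\frac{dv}{\eta(v)}.$$
For $x<0$ put $\eta(x)=\eta(0)$ and $\kappa(x)=\kappa(0)$, and define $\Psi$ by the same integral.

The algorithm treats differences of order $\eta(x)$ near level $x$ as ties. Such a tie with the best rival has probability of order $\kappa(x)$. The tolerance is wider at low levels, so that weak arms also have something to lose.

**The index.** We omit the arm subscript. Batch $k\ge0$ of an arm consists of its pulls $2^k,\dots,2^{k+1}-1$. Let $\bar y_k$ be the observed mean of this batch, $\omega_k=w(2^k)$, and $U_k=\bar y_k+2\omega_k$. For a pull $n$ in batch $k$, put $u(n)=\min_{l<k}U_l$, with $u(1)=\infty$.

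The *audit batch* is the batch $L$ with $T/16<2^L\le T/8$. When it ends, the algorithm records
$$u^\circ=u(2^{L+1}),\qquad Q=\sum_{l<L}2^l\,(\bar y_l-\omega_l-U_L)_+ .$$
Thus $Q$ is the amount of early inflation that the audit exposes. For each arm, the algorithm also draws an independent secret $\zeta$, uniform on $[-1,1]$. In every round it pulls an arm whose next index is largest, where
$$p(n)=\Psi(u(n))+\zeta-\frac{\lambda Q}{T\kappa(u^\circ)}\,\mathbb I\{n\ge2^{L+1}\}.$$

**Theorem 4.1.** *Let $B\le cT$, and let the arms be self-informed or uninformed. Under any rational strategies, and hence in every equilibrium, Audit-UCB satisfies*
$$\mathbb E[R(T)]\le C\ln^2T+C\cdot\begin{cases}B^2/T,&K=2,\\ (B^2/T)\ln(T/B),&K=3,\\ B\,(B/T)^{2/(K-1)},&K\ge4.\end{cases}$$
*Suppose further that the arms are self-informed and rational conditionally on their types. For fixed means with a unique best arm and $B=o(T)$, the regret is $O(\sum_{i\ne i^*}\ln T/\Delta_i)$ for all large $T$.*

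We do not need to compute an equilibrium. It is enough to show that the harmful part of any strategy is dominated. Let $a_l$ be an arm's average manipulation in batch $l$, and define its *excess* $X$ by
$$x_l=2^l(a_l-a-5\omega_l)_+,\qquad X=\sum_{l<L}x_l .$$

**Lemma 4.2.** *For every strategy $S$ of an arm, there is a strategy $S'$ with the following properties. It never manipulates a reward by more than $S$ does. Against any blind strategies of the other arms, it earns at least $\mathbb E[X]-1$ more expected pulls than $S$. The same holds conditionally on the arm's type.*

*Proof sketch.* The strategy $S'$ drops the excess. Each arm faces a smooth relation between its index and its chance of being pulled, whatever its rivals do. Dropping the excess costs $O(X)$ early pulls. It also reduces $Q$ by exactly $X$, which gains $\Omega(\lambda X)$ later pulls. ∎

### 4.2 Regret Lower Bound

**Theorem 4.3.** *Consider the standard prior with $B\le0.03\,T$ and self-informed arms. For every algorithm and every equilibrium,*
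$$\mathbb E[R(T)]\ge c\,B\,(B/T)^{\min\{1,\,2/(K-1)\}} .$$

The new obstruction comes from arms whose mean is below about $(B/T)^{1/(K-1)}$. They are so unlikely to be best that imitating a good arm beats competing honestly. For $K\ge4$, a comparison with Corollary 3.3 shows that the arms' self-knowledge can raise the optimal regret by a polynomial factor.

### 4.3 Generalization to Bounded Rewards

Theorem 4.1 holds without change if true and manipulated rewards must lie in $[0,1]$, or if each manipulation is capped. The only deviation used in its proof is the one in Lemma 4.2. That deviation only reduces manipulations, so it remains feasible.

## 5. Fully Informed Arms

The imitation argument from the introduction shows that some uncertainty is necessary for the results above. The proofs for this section are in Appendix D.

**Proposition 5.1.** *Let $K=2$, $B\le T/4$, and let the noise be $\mathcal N(0,1)$. Suppose an algorithm has regret at most $T/16$ on the unmanipulated instance with means $(3/4,1/2)$. On the instance with means $(1/4,1/2)$ and budgets $(B,0)$, every equilibrium of fully informed arms has $\mathbb E[R(T)]\ge B/8$ and $\mathbb P(R(T)\ge B/16)\ge B/(4T)$.*

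UCB matches the first of these bounds. The following *Lottery-UCB* matches the second up to a logarithmic factor, and it uses no prior. After the opening pulls, it draws an arm $J$ uniformly. With probability $K y_{J,0}\ln T/N$, clipped to $[0,1]$, it awards $J$ all $N$ remaining rounds as a prize. Otherwise it runs Buyout-UCB with $\lambda=0$.

**Proposition 5.2.** *Fix types with a unique best arm. Let $\ln T\ge6/\min_{i\ne i^*}\Delta_i$ and $B\le N/(K\ln T)$. Allow the arms to observe all types and the entire history. In every equilibrium of Lottery-UCB, the prize is awarded with probability $O(B\ln T/T)$, and*
$$\mathbb E\big[R(T)\,\mathbb I\{\text{no prize}\}\big]=O\Big(\sum_{i\ne i^*}\frac{\ln T}{\Delta_i}\Big).$$

We leave open the optimal dependence on $K$, and the optimal rate for self-informed arms that are not blind.

# Appendix

## A. Useful Facts

**Fact A.1.** Given the type, an average of $m$ specified noise terms exceeds $w(m)$ in absolute value with probability at most $2T^{-9/2}$. Hence any $T$ such averages are all within their bounds with probability at least $1-T^{-3}$.

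Both main algorithms give each arm a nonincreasing sequence of indices $p_i(1),\dots,p_i(N)$, and for $N$ rounds they pull an arm whose next index is largest. For Audit-UCB, $N=T$.

We draw all rewards in advance. A blind strategy then determines its arm's entire index sequence, including the part that is never reached, and these sequences are independent across arms. For other strategies, we complete the sequence by setting all manipulations after the arm's last pull to zero.

Define the *threshold* $\tau_i(n)$ to be the $(N-n+1)$-th largest element of the multiset $\{p_j(m):j\ne i,\ 1\le m\le N\}$.

**Lemma A.2.** *If $p_i(n)>\tau_i(n)$, then pull $n$ of arm $i$ takes place. If it takes place, then $p_i(n)\ge\tau_i(n)$. Moreover,*
$$\max_{j\ne i}p_j(N)\ \le\ \tau_i(n)\ \le\ \max_{j\ne i}p_j\big(\lceil (N-n+1)/K\rceil\big).$$

*Proof.* If the pull does not take place, the rivals receive at least $N-n+1$ pulls, each at an index of at least $p_i(n)$. Hence $\tau_i(n)\ge p_i(n)$.

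If it takes place, every rival index strictly above $p_i(n)$ has already been used. There are at most $N-n$ of these, so $\tau_i(n)\le p_i(n)$.

Rival $j$ has $N$ indices that are at least $p_j(N)$, which gives the left inequality. Some rival owns at least a $1/K$ fraction of the top $N-n+1$ rival indices, which gives the right one. ∎

Only the first index of each arm is infinite, so pull $1$ always takes place.

## B. Omitted Proofs in Section 3

Put $\gamma=1+\lambda/T$ and $e_i(m)=\frac1m\sum_{l=1}^m\xi_{i,l}+2w(m)$. Let $G_i$ be the event that $|\xi_{i,0}|\le w(1)$ and $e_i(m)\in[w(m),3w(m)]$ for all $m\le N$. Let $G=\bigcap_iG_i$. By Fact A.1, each $G_i$ fails with probability at most $T^{-3}$.

### B.1 Proof of Theorem 3.1

On $G$, we have $p_{i^*}(N)\ge\gamma\mu_{i^*}-\lambda w(1)/T$. For $n\ge2$ we also have
$$p_i(n)\le\gamma\mu_i+3w(n-1)+\frac{d_i}{n-1}+\frac{\lambda(B_i+w(1))}T .$$
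If pull $n$ of arm $i\ne i^*$ takes place, Lemma A.2 therefore gives
$$\Delta_i\le3w(n-1)+\frac{d_i}{n-1}+h_i.$$
When $\Delta_i>3h_i$, one of the first two terms is at least $\Delta_i/3$. Counting the opening pull, we obtain
$$n_i\le2+\max\Big\{\frac{729\sigma^2\ln T}{\Delta_i^2},\ \frac{3d_i}{\Delta_i}\Big\}.\tag{1}$$
In all cases $n_i\le T$, and the complement of $G$ contributes at most $KT^{-2}\le1$ to the regret. ∎

### B.2 Proof of Theorem 3.2

For large $T$ we have $\gamma\in[1,2]$. Put $\Lambda=10\rho_+\ln T\ge1$.

**Step 1: sensitivity of the index.** For $n\ge2$, let $m_i(n)$ be the first minimizer of $e_i(m)$ over $m<n$. On $G_i$,
$$w(m_i(n))\le e_i(m_i(n))\le e_i(n-1)\le3w(n-1),$$
so $m_i(n)\ge(n-1)/9$. The amount $d_i$ depends only on the arm's budget and coins, so it is independent of the noise. Therefore
$$\rho_+\sum_{n=2}^N\mathbb E\Big[\frac{d_i}{m_i(n)}\Big]\le\rho_+\big(9(1+\ln T)+T^{-2}\big)\mathbb E[d_i]\le\Lambda\,\mathbb E[d_i].\tag{2}$$

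Under $\mathtt{LSI}$, the index is
$$v_i(n)=\gamma\mu_i+e_i(m_i(n))+\lambda(\xi_{i,0}+B_i)/T.$$
Put $q_i(n)=v_i(n)-\lambda d_i/T$. Later manipulations are nonnegative and total at most $d_i$. So, whatever information they use,
$$q_i(n)\le p_i(n)\le q_i(n)+d_i/m_i(n).\tag{3}$$

**Step 2: the gain from holding back.** Fix $i$ and blind rival strategies. Let $\mathcal H$ be generated by all noise, budgets and coins, together with the means of the rivals. Then $\mu_i$ is independent of $\mathcal H$. The quantities $d_i$, $m_i(n)$, $\tau_i(n)$ and $v_i(n)-\gamma\mu_i$ are $\mathcal H$-measurable.

Given $\mathcal H$, both $v_i(n)$ and $q_i(n)$ therefore have density at most $\rho_+$. By (2) and (3),
$$\sum_{n\ge2}\mathbb P(p_i(n)\ge\tau_i(n))\le\sum_{n\ge2}\mathbb P(q_i(n)>\tau_i(n))+\Lambda\,\mathbb E[d_i].\tag{4}$$

**Step 3: the loss from holding back.** Let $N/4\le n\le N/2$. Put $\nu=C\big(w(T)+\lambda(B+w(1))/T\big)$ for a sufficiently large $C$. On $G$, (3) and Lemma A.2 give
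$$|\tau_i(n)-\gamma V_i|\le\nu/3,\qquad |v_i(n)-\gamma\mu_i|\le\nu/3,\qquad \lambda d_i/T\le\nu/3 .$$
Given $\mathcal H$, the event $q_i(n)\le\tau_i(n)<v_i(n)$ says that $\mu_i$ lies in a certain interval of length $\lambda d_i/(\gamma T)$. On $G$, this interval is contained in $[V_i-\nu,V_i+\nu]$.

The event $G\cap\{\nu\le V_i\le1-\nu\}$ belongs to $\mathcal H$ and is independent of $d_i$. Its probability is at least $1-KT^{-3}-K\rho_+\nu$. This is at least $1/2$ when $B\le cT/\ln T$ and $c$ is small. On this event the interval lies in $[0,1]$, so
$$\mathbb P\big(q_i(n)\le\tau_i(n)<v_i(n)\big)\ge\frac{\rho_-\lambda\,\mathbb E[d_i]}{4T}.$$
There are at least $T/5$ such values of $n$, and $\rho_-\lambda/20=2K\Lambda$. Combining this with (4) gives
$$\sum_{n\ge2}\mathbb P(p_i(n)\ge\tau_i(n))\le\sum_{n\ge2}\mathbb P(v_i(n)>\tau_i(n))-(2K-1)\Lambda\,\mathbb E[d_i].\tag{5}$$
Lemma A.2 now proves (a).

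**Step 4: arbitrary later information.** Let $\tau_i^-$ and $\tau_i^+$ be the thresholds obtained by replacing each finite rival index with its lower and upper bound in (3), respectively. They are $\mathcal H$-measurable. They also enclose the true threshold, both before and after any deviation by arm $i$, because that deviation cannot affect the rivals' opening moves.

Steps 2 and 3 apply with $\tau_i^-$ in place of $\tau_i$. So the payoff of arm $i$ is at most
$$2+\sum_{n\ge2}\mathbb P(v_i(n)>\tau_i^-(n))-(2K-1)\Lambda\,\mathbb E[d_i].$$

Raising entries of a multiset weakly raises each order statistic, and these increases add up to the total increase of the entries. Omitting the infinite thresholds, which agree, we get
$$\sum_n\big(\tau_i^+(n)-\tau_i^-(n)\big)\le\sum_{j\ne i}\sum_{n\ge2}\frac{d_j}{m_j(n)}.$$
By the density bound on $v_i(n)$ and (2), deviating to $\mathtt{LSI}$ earns at least
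$$2+\sum_{n\ge2}\mathbb P(v_i(n)>\tau_i^+(n))\ \ge\ 2+\sum_{n\ge2}\mathbb P(v_i(n)>\tau_i^-(n))-\Lambda\sum_{j\ne i}\mathbb E[d_j].$$

The deviation therefore gains at least $\Lambda\big((2K-1)\mathbb E[d_i]-\sum_{j\ne i}\mathbb E[d_j]\big)$. Over all arms, these lower bounds sum to $K\Lambda\sum_i\mathbb E[d_i]$. In an equilibrium, every $d_i$ must thus vanish almost surely. Conversely, if all rivals have $d_j=0$, the same bound shows that $\mathtt{LSI}$ is a best response. ∎

### B.3 Proof of Corollary 3.3

Put $d_i=0$ in Theorem 3.1. On $(0,1]$, the gap $\Delta_i$ has density at most $\rho_+$, and it is independent of $B_i$. Hence the minimum in the theorem has expectation $O(\ln^2T)$. The last term has expectation at most
$$\tfrac92\rho_+T\,\mathbb E[h_i^2]=O\big((B^2+\ln T)\ln^2T/T\big).$$
For fixed means and $B=o(T/\ln T)$, we have $h_i\to0$, so the last term eventually vanishes. ∎

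### B.4 Proof of Theorem 3.4

Let $V=V_1$, $Z=|n_1-T\,\mathbb I\{\mu_1>V\}|$ and $D=\mathbb E[Z]$. In every outcome, $R(T)\ge|\mu_1-V|\,Z$. Since $\mathbb P(|\mu_1-V|\le x)\le2x$, we have $D\le2Tx+\mathbb E[R(T)]/x$ for all $x>0$. Optimizing over $x$ gives
$$D^2\le8T\,\mathbb E[R(T)].\tag{6}$$

Put $\beta=B/T$, and consider the following deviation of arm 1 when $B_1=B$. It leaves its first reward $r$ unchanged. If $r\in[-1,0]$, it adds $\beta$ to every later reward, and otherwise it never manipulates. Let $\mu'=\mu_1+\beta\,\mathbb I\{r\in[-1,0]\}$.

Let $\varphi$ be the standard normal density. For $u\le1$ and $r\in[-1,0]$,
$$\varphi(r-u+\beta)\le e^{2\beta}\varphi(r-u)\le2\varphi(r-u).$$
Given $(\mu',r)$, the later observations are i.i.d. $\mathcal N(\mu',1)$. So on $\{\mu'\le1\}$, the joint law of $\mu'$ and the observations is at most twice the joint law of the mean and observations of an arm with no budget.

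The count $n_1$ is a function of these observations and of variables independent of arm 1. Hence, under the deviation,
$$\mathbb E\big[\,|n_1-T\,\mathbb I\{\mu'>V\}|\;\mathbb I\{\mu'\le1\}\big]\le2\,\mathbb E[Z\mid B_1=0]\le4D.$$
Given $B_1=B$, the deviation thus earns at least $T\,\mathbb P(V<\mu'\le1)-4D$. The equilibrium strategy earns at most $T\,\mathbb P(V<\mu_1)+2D$.

Let $g(u)=\mathbb P(r\in[-1,0]\mid\mu_1=u)$. On $[0,1]$, we have $g'(u)=\varphi(u+1)-\varphi(u)\le-0.09$. The equilibrium condition gives
$$\begin{aligned}\frac{6D}T&\ge\mathbb P(V<\mu'\le1)-\mathbb P(V<\mu_1)\\&=\int_\beta^1\big(g(u-\beta)-g(u)\big)u^{K-1}du-\int_0^\beta g(u)u^{K-1}du\\&\ge\frac{0.09\,\beta(1-\beta^K)-\beta^K}{K}\ \ge\ \frac{\beta}{20K},\end{aligned}$$
where the last step uses $\beta\le0.03$. Thus $D\ge B/(120K)$, and (6) completes the proof. ∎

## C. Omitted Proofs in Section 4

The constants in Section C.1 do not depend on $\lambda$. We fix $\lambda$ in Section C.2. We then take $B/T$ small enough, and $T$ large enough, that $\theta\le1/2$.

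### C.1 The Probability of a Pull Is Smooth in the Index

**Properties of the scale.** The function $\eta$ is nonincreasing, so $\Psi$ is convex. We also have $\Psi'\le1/\delta$, $|\eta'|\le1$ and $\theta/K\le\eta(0)\le2\theta$. For $x>0$,
$$\Big|\frac{d\ln\eta}{d\Psi}\Big|=|\eta'|\le1,\qquad 0\le\frac{d\ln(x+\theta)}{d\Psi}=\frac{\eta(x)}{x+\theta}\le2.\tag{7}$$
So $\eta$ and $\kappa$ change by at most a constant factor when $\Psi$ changes by a constant. Also, $\Psi(x)\ge1/8$ implies $x\ge e^{-1/8}\eta(0)/8\ge\theta/(10K)$.

The density of $V_i$ at $v\in[0,1]$ lies between $(K-1)\rho_-^{K-1}v^{K-2}$ and $(K-1)\rho_+^{K-1}v^{K-2}$. Multiplying by $\eta(v)$ shows that the density $f$ of $\Psi(V_i)$ satisfies, for $v\in[0,1]$,
$$f(\Psi(v))\le C\kappa(v),\qquad\text{and}\qquad f(\Psi(v))\ge c\,\kappa(v)\ \text{ if }\Psi(v)\ge1/8.\tag{8}$$

**The good event.** Now let $G_i$ be the event that the average noise in each batch $k$ contained in pulls $1,\dots,T$ of arm $i$ is at most $\omega_k$ in absolute value. It has probability at least $1-T^{-3}$ given the type. On this event, for any strategy,
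$$\mu+a_k+\omega_k\le U_k\le\mu+a_k+3\omega_k.\tag{9}$$
It follows that $Q\le\sum_{l<L}2^la_l\le B$. Since $\kappa\ge\theta^{K-1}/K\ge\lambda a$, the penalty term in the index is at most $1/16$.

If $n\ge2$ lies in batch $k$, then $2^{k-1}>n/4$. Hence $\mu\le u(n)\le\mu+4B/n+6w(n)$. For $n\ge T/(16K)$, the right side is at most $\mu+\delta/8$, so
$$\Psi(\mu)\le\Psi(u(n))\le\Psi(\mu)+1/8.\tag{10}$$
By Lemma A.2, on the good events of the rivals of arm $i$,
$$|\tau_i(n)-\Psi(V_i)|\le\tfrac18+\max_{j\ne i}|\zeta_j|\qquad(n\le T/2).\tag{11}$$

Fix blind rival strategies and let $\pi_n(s)=\mathbb P(s+\zeta_i>\tau_i(n))$. This function is nondecreasing and absolutely continuous, with derivative $\pi_n'(s)=\frac12\mathbb P(|\tau_i(n)-s|\le1)$ almost everywhere.

**Lemma C.1.** *There are constants $C_1$ and $c_1\in(0,1]$ such that the following hold for all $n\le T/2$.*

*(a) The function $x\mapsto\pi_n(\Psi(x))$ is $C_1$-Lipschitz on $[0,\infty)$.*

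*(b) If $0\le\Psi(x)\le\Psi(1)+1/8$ and $|s-\Psi(x)|\le1/8$, then $\pi_n'(s)\ge c_1\kappa(x)$.*

*Proof.* (a) By (11),
$$\pi_n'(\Psi(x))\le\mathbb P(|\Psi(V_i)-\Psi(x)|\le3)+KT^{-3}.$$
The probability on the right is at most $C\kappa(x)$ by (7) and (8). It vanishes unless $x\le1+3\eta(0)\le4$. Multiplying by $\Psi'(x)=1/\eta(x)$ gives a derivative of at most $C\,5^{K-2}+KT^{-3}/\delta$. This is bounded because $\delta\ge1/T$.

(b) Suppose that the rivals' good events hold, that $|\zeta_j|\le1/8$ for all $j\ne i$, and that $|\Psi(V_i)-\Psi(x)|\le1/2$. Then $|\tau_i(n)-s|\le1$ by (11).

Given the means, the first two conditions have joint probability at least $8^{1-K}/2$. For the third, note that $\Psi(1)\ge1/\eta(0)\ge1$. So the interval of radius $1/2$ around $\Psi(x)$ meets $[1/8,\Psi(1)]$ in length at least $3/8$. By (7) and (8), the third condition has probability at least $c\,\kappa(x)$. ∎

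### C.2 Proof of Lemma 4.2

The strategy $S'$ simulates $S$ and copies its manipulations, with one exception. In each batch $l<L$, it stops manipulating at the point where the batch total reaches $2^l(a+5\omega_l)$. This removes exactly $x_l$ from batch $l$. Call the batch *capped* if $x_l>0$. Primes on $\bar y$, $U$, $u$ and $Q$ denote values under $S'$.

Condition on the arm's type, true rewards and coins. These are independent of $\zeta_i$ and $\tau_i$, and finite ties have probability zero. By Lemma A.2, the conditional expected number of pulls is
$$1+\sum_{n\ge2}\pi_n\big(p_i(n)-\zeta_i\big).$$
We compare this sum under the two strategies, first assuming that $G_i$ holds.

**Pulls after the audit.** We have $a_L\le B/2^L\le a$. For a capped batch $l$, (9) therefore gives
$$\bar y_l'-\omega_l\ge\mu+a+3\omega_l\ge U_L .$$
This has two consequences. First, $Q'=Q-X$. Second, capped batches do not affect the running minimum once $U_L$ is included, so $u'(n)=u(n)$ for $n\ge2^{L+1}$. Every index after the audit thus rises by $\lambda X/(T\kappa(u^\circ))$.

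Batch $L+1$ contains more than $T/8$ pulls. All of them have $n\le T/2$ and $u(n)=u^\circ$. By (10) and the bound on the penalty, Lemma C.1(b) applies to them with $x=u^\circ$. They gain at least
$$\frac T8\cdot c_1\kappa(u^\circ)\cdot\frac{\lambda X}{T\kappa(u^\circ)}=\frac{c_1\lambda X}8 .$$
Later pulls lose nothing, because each $\pi_n$ is nondecreasing.

**Pulls up to the audit.** Let $n$ lie in batch $k$, where $1\le k\le L$. If $l\le k-2$ is capped, then $\omega_l\ge\sqrt2\,\omega_{k-1}$, and (9) gives
$$U_l'\ge\mu+a+6\omega_l>\mu+a+8\omega_{k-1}\ge U_{k-1}' .$$
So the minimum defining $u'(n)$ is attained at an uncapped batch or at batch $k-1$. In both cases,
$$0\le u(n)-u'(n)\le x_{k-1}/2^{k-1}.$$
By Lemma C.1(a), the total loss on these pulls is at most $\sum_{k=1}^L2^kC_1x_{k-1}/2^{k-1}=2C_1X$.

**Conclusion.** Set $\lambda=8(2C_1+1)/c_1$. On $G_i$, the net gain is at least $X$. Off $G_i$, the loss is at most $T$, and $X\le T$. The expected gain is therefore at least $\mathbb E[X]-2T^{-2}$, and this also holds conditionally on the type. ∎

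### C.3 Proof of Theorem 4.1

By Lemma 4.2, a rational arm $i$ has $\mathbb E[X_i]\le2$. We may assume that all good events hold, at a cost of at most $1$ in expected regret.

Every batch satisfies $a_k\le a+5\omega_k+X_i/2^k$. For $k<L$ this follows from the definition of the excess, and for $k\ge L$ it follows from the budget. By (9),
$$u_i(n)\le\mu_i+a+16w(n)+4X_i/n\qquad(n\ge2).$$
If pull $n$ of arm $i\ne i^*$ takes place, then $p_i(n)\ge p_{i^*}(T)\ge\Psi(\mu_{i^*})-17/16$. Using $\zeta_i\le1$ and $a/\delta\le1/8$, we obtain
$$\Psi\big(\mu_i+16w(n)+4X_i/n\big)\ge\Psi(\mu_{i^*})-3.\tag{12}$$

**Case 1: $\Psi(\mu_{i^*})-\Psi(\mu_i)>6$.** By convexity, $\Psi(\mu_i+\Delta_i/2)<\Psi(\mu_{i^*})-3$. Then (12) forces $16w(n)+4X_i/n>\Delta_i/2$. Hence
$$\Delta_in_i\le1+\min\{T\Delta_i,\ C\ln T/\Delta_i\}+16X_i.\tag{13}$$
The gap has density at most $\rho_+$ on $(0,1]$, so this case contributes $O(\ln^2T)$ in expectation.

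**Case 2: $\Psi(\mu_{i^*})-\Psi(\mu_i)\le6$.** Here $\mu_{i^*}=V_i$, and (7) gives $\Delta_i\le6e^6\eta(V_i)$. Bound the regret of arm $i$ by $T\Delta_i$, and integrate over $\mu_i$ and then over $V_i$. This case contributes at most
$$CT\,\mathbb E[\eta(V_i)^2]\le CT\Big(\delta^2+\theta^{2K-2}\int_0^1(v+\theta)^{2-K}dv\Big).$$
The second term in the parentheses is $O(\theta^2)$ for $K=2$, $O(\theta^4\ln(1/\theta))$ for $K=3$, and $O(\theta^{K+1})$ for $K\ge4$.

If $\theta\le2\delta$, each of these is $O(\delta^2)$. Otherwise $\theta=\Theta((B/T)^{1/(K-1)})$, which gives the three rates in the theorem. Finally, $T\delta^2=O(B^2/T+\ln T)$ is within the stated bound for every $K$.

For fixed means and $B=o(T)$, we have $\eta(0)\to0$, so Case 2 eventually does not occur. The last claim then follows from (13) and the conditional form of Lemma 4.2. ∎

### C.4 Proof of Theorem 4.3

By Theorem 3.4, it suffices to prove the bound $cB(B/T)^{2/(K-1)}$. Put $c_2=2^{-K}$, and let $Z$ and $D$ be as in Section B.4. If $D>c_2T/8$, then (6) gives $\mathbb E[R(T)]=\Omega(T)$ and we are done. So assume $D\le c_2T/8$.

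Condition on $B_1=0$ and $\mu_1\ge1/2$, an event of probability $1/4$. Arm 1 is then best with probability at least $2c_2$. By Markov's inequality, $Z>T/2$ has conditional probability at most $8D/T\le c_2$. So an unmanipulated arm 1 whose mean is uniform on $[1/2,1]$ receives at least $T/2$ pulls with probability at least $c_2$.

An arm with $B_1=B$ and $\mu_1\le1/2$ can imitate it. The arm draws $\mu'$ uniformly from $[1/2,1]$ and adds $\mu'-\mu_1\in[0,1]$ to each of its first $\lfloor B\rfloor$ rewards. Whether it receives at least $\lfloor B\rfloor$ pulls does not depend on its later rewards. So it earns at least $c_2\lfloor B\rfloor\ge c_2B/2$ expected pulls.

Define $t\le1/2$ by $T(2t)^{K-1}=c_2B/4$, and let $A=\{B_1=B,\ \mu_1\le t\}$. In equilibrium, $\mathbb E[n_1\mid A]\ge c_2B/2$. The event $V_1\le2t$ accounts for at most $c_2B/4$ of these pulls, and each remaining pull has gap at least $t$. Since $\mathbb P(A)=t/2$,
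$$\mathbb E[R(T)]\ge\frac t2\cdot t\cdot\frac{c_2B}4=\Omega\big(B(B/T)^{2/(K-1)}\big).\qquad∎$$

## D. Omitted Proofs in Section 5

### D.1 Proof of Proposition 5.1

On the first instance, $\mathbb E[n_2]\le T/4$, so $n_1\ge T/2$ with probability at least $1/2$. On the second instance, arm 1 can add $1/2$ to each of its first $\lfloor2B\rfloor\le T/2$ rewards. It then receives at least $\lfloor2B\rfloor\ge B$ pulls with probability at least $1/2$.

Every equilibrium therefore has $\mathbb E[n_1]\ge B/2$, and so $\mathbb E[R(T)]\ge B/8$. The probability bound follows because $R(T)\le T/4$. ∎

### D.2 Proof of Proposition 5.2

Write $\ell=\ln T$. The expected number of prize pulls of arm $i$ is $\ell\,\mathbb E[\mathrm{clip}(y_{i,0})]$, where the clipping is to $[0,N/(K\ell)]$. Clipping is $1$-Lipschitz and fixes $\alpha_{i,0}$, and $\mathbb E|\mu_i+\xi_{i,0}|\le1+\sigma$. So this number is within $\ell(1+\sigma)$ of $\ell(B_i-\mathbb E[d_i])$. Summing over arms and dividing by $N$ bounds the probability of a prize.

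Let $i\ne i^*$. By (1) with $\lambda=0$, the expected number of its other pulls is at most
$$4+\frac{729\sigma^2\ell}{\Delta_i^2}+\frac{3\,\mathbb E[d_i]}{\Delta_i}.$$
Playing $\mathtt{LSI}$ guarantees at least $\ell(B_i-1-\sigma)$ pulls. The equilibrium condition therefore gives
$$\Big(\ell-\frac3{\Delta_i}\Big)\mathbb E[d_i]\le2\ell(1+\sigma)+4+\frac{729\sigma^2\ell}{\Delta_i^2}.$$
Since $\ell\ge6/\Delta_i$, we get $\mathbb E[d_i]=O(\Delta_i^{-2})=O(\ell/\Delta_i)$. Substituting this into (1) bounds the expected regret on the event that no prize is awarded. ∎
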